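# On interim rationality with bounded memory: a direct proof of the revelation principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an agent who uses a finite state automaton in a partially observable Markov decision process (POMDP). The revelation principle of Basu and Chatterjee (2015) says that, in an optimal automaton, each memory state reached is a best memory state under the belief held there. We prove it directly from optimality, by perturbing the automaton once and subtracting two linear equations. Modified multiself consistency is neither assumed nor proved along the way. We also give short proofs of their results that optimal automata can fail interim rationality under undiscounted beliefs, with two signals and with continuous signals.

## 1 Introduction

A Bayesian agent can condition on everything he has observed. An agent with bounded memory can condition only on his current memory state. If he designs his memory optimally in advance, it is natural to ask whether he will want to follow the design later.

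Basu and Chatterjee (2015) [1] give two answers. The most general result of their paper, which we take as its main theorem, is a revelation principle for POMDP (their Proposition 16, with Proposition 13 as the case of changing worlds). When beliefs come from discounted frequencies, the agent never wishes to exchange his memory state for another. Their description of optimal automata in changing worlds rests on this principle. Their other answer is negative: when beliefs come from undiscounted stationary distributions, the agent may wish to deviate from an optimal automaton.

Their proof of the principle has two layers. The first is a theorem, cited from Kocer (2010) [6], that optimal automata are modified multiself consistent, so that each transition is optimal under the posterior at which it is made. The second builds a probability space of the ways to enter a memory state, identifies the belief at that state as an average of posteriors, and treats initial states separately.

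The proof in Section 2 needs neither layer. We divert the same small fraction of *all* entries into a memory state, including the initial entry, to another state. The ex-ante gain is then, to first order, proportional to the very difference that the principle compares. No posterior after a signal is computed, and there are no cases. Section 3 proves the negative results and is not needed for the main proof.

**Related Literature:**

The study of learning by finite automata goes back to Hellman and Cover (1970) [3]. Piccione and Rubinstein (1997) [7] introduce modified multiself consistency, and the idea of reading interim rationality as a first order condition of the ex-ante problem appears there. The revelation principle for bounded memory originates with Wilson (2014) [10], for a fixed binary state of the world. Hu (2023) [4, Online Appendix, Proposition A.1] proves a binary-state version together with modified multiself consistency, working with paths between memory states. Chatterjee and Hu (2023) [2] study optimal automata in Wald's problem.

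The subtraction in our proof is an instance of the standard performance difference identity of Kakade and Langford (2002) [5]; see also Schweitzer (1968) [8] and Sutton et al. (2000) [9]. That identity could be used to shorten the first layer above, which would leave the averaging argument in place. Our contribution is the choice of a perturbation that gives the principle at once. Everything we need from the identity is derived below.

## 2 A revelation principle under bounded memory

### 2.1 Finite state automaton

Let $\Theta$, $A$ and $X$ be finite sets of states of the world, actions and signals. The first state is drawn from a prior $\pi\in\Delta(\Theta)$. Action $a$ in state $\theta$ pays $u(a,\theta)$, and leads to the state $\theta'$ and signal $x$ with probability $P(\theta',x|\theta,a)$. For a discount factor $\delta\in(0,1)$, the objective is
$$\mathbb E\sum_{t\ge0}(1-\delta)\delta^t\,u(a_t,\theta_t).$$
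(The appendix of [1] prints the weights as $(1-\delta)^t$. We use those of its Section 2, which its equation (27) also requires.)

An automaton $\tau=\langle g_0,M,\sigma,d\rangle$ consists of a finite set $M$ of memory states, an initial distribution $g_0\in\Delta(M)$, transitions $\sigma:M\times X\to\Delta(M)$ and decisions $d:M\to\Delta(A)$. Under $\tau$, the pair $(\theta,i)$ is a Markov chain. Its initial distribution, period payoff and transition matrix are
$$\nu(\theta,i)=\pi(\theta)g_0(i),\qquad r(\theta,i)=\sum_a d(i)(a)\,u(a,\theta),$$
$$Q(\theta',j|\theta,i)=\sum_{a,x}d(i)(a)\,P(\theta',x|\theta,a)\,\sigma(i,x)(j).$$

We write distributions as rows and payoffs as columns. The continuation values and the discounted frequencies are
$$V=(1-\delta)\sum_{t\ge0}\delta^tQ^tr,\qquad \hat\mu=(1-\delta)\sum_{t\ge0}\delta^t\nu Q^t. \tag{1}$$
The ex-ante value is $W(\tau)=\nu V=\hat\mu r$. Separating the first term of each series gives
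$$V=(1-\delta)r+\delta QV,\qquad \hat\mu=(1-\delta)\nu+\delta\hat\mu Q. \tag{2}$$
If $\hat\mu(i)=\sum_\theta\hat\mu(\theta,i)$ is positive, the belief at $i$ is $\hat\mu(\theta|i)=\hat\mu(\theta,i)/\hat\mu(i)$.

**Definition**: An automaton is *optimal* if it maximises $W$ among automata with the same set $M$.

### 2.2 The principle

**Proposition 1 (Revelation Principle)**: Let $\tau$ be optimal and let $\hat\mu(i)>0$. Then
$$i\in\arg\max_{k\in M}\ \sum_\theta\hat\mu(\theta|i)V(\theta,k).$$

**Proof**: Fix $k\ne i$ and $\epsilon\in(0,1)$. Define $\tau_\epsilon$ from $\tau$ as follows: whenever $g_0$ or $\sigma$ selects $i$, go to $k$ instead with probability $\epsilon$. This is an automaton with the same $M$ and $d$.

Let $R$ be the stochastic matrix that moves each $(\theta,i)$ to $(\theta,k)$ with probability $\epsilon$ and otherwise leaves the pair unchanged. Then $\tau_\epsilon$ has initial distribution $\nu R$, transition matrix $QR$ and period payoff $r$. Write $V_\epsilon$ for its continuation values, so that $W(\tau_\epsilon)=\nu RV_\epsilon$. Using (2) to expand $\hat\mu$ in the first line and $V_\epsilon$ in the second, we get
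$$\begin{aligned}
\hat\mu RV_\epsilon&=(1-\delta)W(\tau_\epsilon)+\delta\,\hat\mu QRV_\epsilon,\\
\hat\mu V_\epsilon&=(1-\delta)W(\tau)+\delta\,\hat\mu QRV_\epsilon.
\end{aligned}$$
Subtracting, and using the optimality of $\tau$,
$$\epsilon\sum_\theta\hat\mu(\theta,i)\big[V_\epsilon(\theta,k)-V_\epsilon(\theta,i)\big]=(1-\delta)\big[W(\tau_\epsilon)-W(\tau)\big]\le0.$$
Divide by $\epsilon\hat\mu(i)$ and let $\epsilon\to0$. The series (1) for $V_\epsilon$ converges uniformly in $\epsilon$, so $V_\epsilon\to V$ and the result follows. $\square$

### 2.3 Changing worlds

The changing worlds model of [1] is the case $P(\theta',x|\theta,a)=P(\theta'|\theta)f_{\theta'}(x)$, with automata restricted to a deterministic initial state and decision function.

**Corollary**: Proposition 1 also holds when $\tau$ is optimal within this restricted class.

**Proof**: Optimality was used only to obtain $W(\tau_\epsilon)\le W(\tau)$. This still holds, since $\tau_\epsilon$ has the decision function of $\tau$ and its value is an average of its values from deterministic initial states. $\square$

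This gives Proposition 13 of [1]. The direct proof also avoids a difficulty with the form of modified multiself consistency invoked in [1] when decisions are random. We describe it in the Appendix.

## 3 Investment problem

Now $\theta\in\{0,1\}$ is fixed, and $\pi\in(0,1)$ denotes the probability of $\theta=0$. Signals are i.i.d. with distinct positive densities $f_0,f_1$, with respect to counting or Lebesgue measure. Write $\lambda=f_0/f_1$. Investing pays $E_\theta$ in expectation, where $E_0>0>E_1$, and not investing pays zero. We index the prior by
$$\rho=\frac{\pi E_0}{(1-\pi)|E_1|}\in(0,\infty).$$

### 3.1 Two state automaton

As in [1], let $M=\{H,L\}$, with a deterministic initial state and decision function. We may suppose that the agent invests exactly at $H$, since the two constant plans are obtained by never leaving the initial state.

Let $\sigma_i(x)$ be the probability of moving from $i$ to $H$ after $x$. The probabilities of leaving $L$ and of leaving $H$ are
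$$a_\theta=\int\sigma_Lf_\theta,\qquad b_\theta=\int(1-\sigma_H)f_\theta.$$
Put $\eta=(1-\delta)/\delta$ and $D_\theta=\eta+a_\theta+b_\theta$. Let $g=1$ if the initial state is $H$, and $g=0$ otherwise. Solving (2) conditionally on $\theta$ gives
$$\hat\mu^\theta(H)=\frac{\eta g+a_\theta}{D_\theta},\qquad V(\theta,H)-V(\theta,L)=\frac{\eta E_\theta}{D_\theta}. \tag{3}$$
The ex-ante value is a positive multiple of
$$J=\rho\,\hat\mu^0(H)-\hat\mu^1(H).$$
An optimum exists because the feasible vectors $(a_0,a_1,b_0,b_1)$ form a compact set. For continuous signals this follows from the weak-* compactness of $\{s\in L^\infty:0\le s\le1\}$.

Call an automaton *nontrivial* if it beats both constant plans, that is, if $J>\max\{0,\rho-1\}$. This forces $\hat\mu^0(H)>\hat\mu^1(H)$. As the densities are positive, all four numbers $\hat\mu^\theta(i)$ are then positive. The undiscounted stationary distributions are then unique, with $\mu^\theta(H)=a_\theta/(a_\theta+b_\theta)$.

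Whenever the denominators are positive, define
$$\hat c_i=\frac{\hat\mu^1(i)}{\hat\mu^0(i)}\cdot\frac{D_0}{\rho D_1},\qquad c_i=\frac{\mu^1(i)}{\mu^0(i)}\cdot\frac{D_0}{\rho D_1}.$$
By (3) and Bayes' rule, an agent at $(i,x)$ whose beliefs come from $\mu$ strictly prefers $H$ if $\lambda(x)>c_i$, and strictly prefers $L$ if $\lambda(x)<c_i$. The corresponding threshold under $\hat\mu$ is $\hat c_i$.

**Definition**: An automaton is *$\ast$-modified multiself consistent* if, at each memory state of positive stationary probability, its decision and transitions are optimal under the beliefs derived from $\mu$.

Both negative results follow from a comparison of the two thresholds.

**Proposition 2**: Let $\tau$ be optimal and nontrivial, with initial state $L$. Then:

1. Almost everywhere, $\sigma_i=1$ on $\{\lambda>\hat c_i\}$ and $\sigma_i=0$ on $\{\lambda<\hat c_i\}$.
2. If $\tau$ is $\ast$-modified multiself consistent, then $\mu^\theta(L)>0$ for both $\theta$, and $1<\hat c_L<c_L$.

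**Proof**:

1. By (3), the derivatives of $\hat\mu^\theta(H)$ in $a_\theta$ and $b_\theta$ are $\hat\mu^\theta(L)/D_\theta$ and $-\hat\mu^\theta(H)/D_\theta$. So when $\sigma_i$ moves in a direction $\psi$, the derivative of $J$ is a positive multiple of $\int\psi\,(\lambda-\hat c_i)f_1$. For the feasible direction $\psi=\mathbb I_{[\lambda>\hat c_i]}-\sigma_i$, the integrand is nonnegative. By optimality it vanishes almost everywhere.

2. Starting at $L$ is at least as good as starting at $H$, so $D_0/(\rho D_1)\ge1$ by (3). Since $\hat\mu^1(L)>\hat\mu^0(L)$, we get $\hat c_L>1$. Part 1 then gives $a_0>a_1>0$.

   Suppose $b_0=b_1=0$. Then $c_H=D_0/(\rho D_1)\ge1$, so consistency requires leaving $H$ on $\{\lambda<1\}$. This set has positive probability, a contradiction. Hence both $b_\theta$, and both $\mu^\theta(L)$, are positive. Moreover,
$$b_0-b_1=\int(1-\sigma_H)(\lambda-1)f_1=\int\sigma_H(1-\lambda)f_1\le0,$$
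by part 1 applied to the first integral if $\hat c_H\le1$, and to the second otherwise. Finally,
$$\frac{\hat\mu^\theta(L)}{\mu^\theta(L)}=1+\frac{\eta\,a_\theta}{b_\theta(\eta+a_\theta+b_\theta)}$$
is strictly increasing in $a_\theta$ and decreasing in $b_\theta$. It is therefore strictly larger for $\theta=0$, which says that $\hat c_L<c_L$. $\square$

### 3.2 Two signals

Let $X=\{h,l\}$, with $f_0(h)=f_1(l)=p\in(\tfrac12,1)$, and put $q=1-p$.

**Proposition 3**: For every $\delta$, $p$, $E_0$ and $E_1$ as above, there is an open interval of priors at which no optimal two state automaton is $\ast$-modified multiself consistent.

**Proof**: We use a likelihood ratio bound of the kind found in [3] and [10]. Let
$$\Gamma=\frac pq\cdot\frac{\eta+p}{\eta+q},\qquad \frac1\Gamma<\rho<1.$$
Consider the automaton that starts at $L$, leaves $L$ only after $h$ and then with probability $\epsilon$, and leaves $H$ exactly after $l$. By (3), its ratio $\hat\mu^0(H)/\hat\mu^1(H)$ tends to $\Gamma$ as $\epsilon\to0$. Thus the optimal $J$ is positive, and every optimal automaton is nontrivial.

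Fix an optimal automaton and write $y_\theta=\hat\mu^\theta(H)$. For any $s:X\to[0,1]$, the numbers $s_\theta=\int sf_\theta$ satisfy
$$s_\theta\le\frac pq\,s_{1-\theta},\qquad \eta+s_\theta\le\frac{\eta+p}{\eta+q}\,(\eta+s_{1-\theta}).$$
Indeed, these inequalities are affine in $s$ and hold for the four deterministic rules. The odds $y_\theta/(1-y_\theta)$ equal $a_\theta/(\eta+b_\theta)$ if $g=0$, and $(\eta+a_\theta)/b_\theta$ if $g=1$. In either case $y_0(1-y_1)\le\Gamma y_1(1-y_0)$. Combining this with $y_1<\rho y_0$ and (3) gives
$$0<\frac{\eta g+a_0}{\eta+2}\le y_0<\frac{\Gamma-1/\rho}{\Gamma-1}.$$

For all $\rho$ close enough to $1/\Gamma$, this forces $g=0$ and $0<a_0<q$. Hence $0<\sigma_L(x)<1$ for some $x$, and $\lambda(x)=\hat c_L$ by Proposition 2. If the automaton were consistent, the same proposition would give $\lambda(x)<c_L$, which requires $\sigma_L(x)=0$. $\square$

### 3.3 Continuous signals

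Let $X$ be a compact interval, with $\lambda$ strictly increasing and continuous. Continuity is used tacitly in [1], where a signal with likelihood ratio one is chosen and then perturbed.

**Proposition 4**: No nontrivial optimal two state automaton is $\ast$-modified multiself consistent. At the prior with $\rho=1$, every optimal two state automaton is nontrivial.

**Proof**: Exchange the labels $0,1$ and the labels $H,L$, and replace $\rho$ by $1/\rho$. This transforms $J$ by an increasing affine map, and replaces $\lambda$ and the thresholds by their reciprocals. It preserves optimality, nontriviality and consistency, so we may assume that the initial state is $L$.

Suppose the automaton is consistent, so that $1<\hat c_L<c_L$. Since $a_0>0$ and the level sets of $\lambda$ are null, $\lambda$ exceeds $\hat c_L$ somewhere. It is also below one somewhere. By continuity, $\hat c_L<\lambda<c_L$ on an interval of signals. By Proposition 2, $\sigma_L=1$ almost everywhere on this interval, whereas consistency requires $\sigma_L=0$ there.

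For the last claim, take the rule that moves to $H$ exactly when $\lambda>1$, from either state. It has $a_\theta+b_\theta=1$ and $a_0>a_1$, so $J>0$ at $\rho=1$. $\square$

## 4 Appendix

### 4.1 Modified multiself consistency with random decisions

The proof of Proposition 16 in [1] uses condition (29) of that paper, which requires each transition to be optimal given both the signal and the realised action. In the model as stated there, $\sigma$ cannot depend on the action. The following example shows that the condition can then fail at an optimum. Proposition 1 is unaffected.

Let $A=\{a,b,c\}$ and $X=M=\{1,2\}$. The world starts in a known state. A first action $z$ produces a uniform signal $x$ and the state $(z,x)$, after which the world moves to an absorbing state. The only nonzero payoffs are
$$u(a,(b,1))=4,\qquad u(c,(a,1))=1,\qquad u(c,(a,2))=u(c,(b,2))=4.$$

To bound the value, we may assume that the initial memory state is $1$. Write $d_j=d(j)$. Then $W\le\frac12(1-\delta)\delta\,(S_1+S_2)$, where
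$$S_1=\max_j\big[4d_1(b)d_j(a)+d_1(a)d_j(c)\big],\qquad S_2=4(1-d_1(c))\max_jd_j(c).$$
If $d_1(c)\ge d_2(c)$, then $S_1\le4$ and $S_2\le1$. Otherwise $S_2\le4d_2(c)$ and $S_1\le1+4d_2(a)$, because the term $j=1$ is at most $4d_1(a)(1-d_1(a))\le1$. In both cases $S_1+S_2\le5$.

The bound is attained by mixing $a$ and $b$ equally at memory state $1$, playing $c$ at memory state $2$, and moving to memory state $x$ after signal $x$. This automaton is therefore optimal. Yet at memory state $1$, after action $a$ and signal $1$, its prescribed transition has continuation value zero, while moving to memory state $2$ has positive value.
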